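## THE ERROR OF INTEGRATION ALONG A STOCHASTIC BILLIARD, UNIFORMLY OVER CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**1.** Starting from a search strategy of Lalley and Robbins [10], Borovkov [2] proposed to integrate a function over a convex domain by averaging it along the path of a particle reflected at the boundary by the cosine law. He argued that an integral over a chord carries more information than a value at one point. For a single bounded integrand, however, both give an error of order $n^{-1/2}$, and the gain shows only in the constant.

We ask how large the gain is when one trajectory has to serve for the indicators of all convex sets at once. We find the exact order of the mean error in every fixed bounded convex domain in $R^m$. It is $n^{-1/2}$ for $m\le4$, $n^{-1/2}\log n$ for $m=5$, and $n^{-2/(m-1)}$ for $m\ge6$. In the last case no choice of $n$ lines gives a better order.

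Let $\Omega$ be a bounded convex domain in $R^m$, $m\ge2$. No smoothness is assumed. Denote by $\mu$ the Lebesgue measure, by $\nu_0$ the area measure on $\partial\Omega$, and by $\omega_k$ the volume of the unit ball in $R^k$. Call $x\in\partial\Omega$ regular if it has a unique inner unit normal $n_x$. The process $X(t)$ starts at a regular point $P_0$ and moves along chords at unit speed. It leaves each point $P_i\in\partial\Omega$, reached at time $T_i$, in a direction whose density is proportional to the cosine of its angle with the inner normal. Thus $\{P_i\}$ is a Markov chain on the regular points, with transition density

$$(1)\qquad k(x,y)=\frac{(y-x,n_x)\,(x-y,n_y)}{\omega_{m-1}|x-y|^{m+1}}$$

with respect to $\nu_0$. The estimator of $\int_\Omega f\,d\mu$ is

$$(2)\qquad \int f\,d\sigma_n=\frac1{\varkappa n}\int_0^{T_n}f(X(t))\,dt,\qquad \varkappa=\frac{m\omega_m}{\omega_{m-1}\nu_0(\partial\Omega)} .$$

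(The factor $m\omega_m/\omega_{m-1}$ is the constant $B_m$ of [2], whose denominator should read $\Gamma(\frac12m+1)$.)

Let $\mathcal C$ be the class of non-empty compact convex subsets of $\overline\Omega$. For a finite signed measure $\sigma$ put

$$D(\sigma)=\sup_{A\in\mathcal C}|\sigma(A)-\mu(A)|,\qquad D_n=D(\sigma_n).$$

The supremum can be taken over a countable subclass, so $D_n$ is a random variable. The letters $c,C$ denote positive constants depending only on $\Omega$, not always the same.

Let us recall what is known for points. If $\sigma\ge0$ is concentrated on $n$ points, then

$$(3)\qquad D(\sigma)\ge c\,n^{-2/(m+1)}.$$

This is Schmidt's bound [13]; unequal weights are covered in Section 6. For independent uniform points the mean discrepancy has this order when $m\ge4$ (see [15, 9]). The order $n^{-1/2}$ holds for them in the plane and fails already for $m=3$ (see [6]).

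For chords, put

$$(4)\qquad \alpha_n=\begin{cases}n^{-1/2},& m\le4,\\ n^{-1/2}\log n,& m=5,\\ n^{-2/(m-1)},& m\ge6.\end{cases}$$

**Theorem 1.** *For every bounded convex domain $\Omega\subset R^m$, $m\ge2$, every regular starting point and all sufficiently large $n$,*

$$c\,\alpha_n\le \mathbf E D_n\le C\alpha_n .$$

*If $m\ge5$, then also with probability one $c\,\alpha_n\le D_n\le C\alpha_n$ for all sufficiently large $n$.*

**Theorem 2.** (a) *If a finite signed measure $\sigma$ is concentrated on $n$ lines, then $D(\sigma)\ge c\,n^{-2/(m-1)}$.*

(b) *If in addition $\sigma\ge0$ and the lines have at most $p$ directions, then $D(\sigma)\ge c_p\,n^{-2/m}$, where $c_p>0$ depends only on $\Omega$ and $p$.*

In the exponent, therefore, chords in $R^m$ do as well as points in $R^{m-2}$. For $m\ge4$ the trajectory has a smaller order of error than any $n$ points with non-negative weights, however they are chosen.

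**Remark.** In [2] the billiard is compared with the walk of Turchin [17], whose directions come from a given set, and integration along chords is recommended for that walk too. If the set is finite, say a basis, then by Theorem 2(b) this can gain at most one dimension instead of two. So for $m\ge5$ the billiard has a strictly smaller order of error.

We know of no earlier estimates of $D$ for random chords, even independent ones. Steinerberger [14] measures the uniformity of a planar curve by its intersections with lines, and Grupel [8] compares one random chord with a fixed set in high dimension. Exponential ergodicity of the billiard is proved in [4] for a wide class of domains.

Our upper bound uses the chaining with truncation of Ossiander [12], the idea of Dudley [5] and Bronshtein [3] of viewing a convex set from a distance, and Talagrand's treatment of ellipsoids [16]. The lower bound for $m=5$ follows the multiscale scheme of Ajtai, Komlós and Tusnády [1], and Theorem 2 uses Schmidt's caps. What is special to chords is the contribution of those nearly tangent to the convex set (Lemmas 3, 4 and 6). For $m=5$ they produce one factor $(\log n)^{1/2}$, and the number of scales produces the other.

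**2.** We begin with the properties of the chain. Since $k$ is symmetric, the chain is reversible with respect to the uniform distribution $\nu$ on $\partial\Omega$.

**Lemma 1.** *Two copies of the chain with arbitrary regular starting points can be coupled so that they stay together after meeting and $\mathbf P(P_i\ne P_i')\le Cq^i$, where $q=q(\Omega)<1$. Given the joint past, each copy makes its next step according to* (1).

*Proof.* Let $\Omega$ contain the ball of radius $2\rho$ about the origin. If the segment $xy$ contains a point $w$ with $|w|\le\rho$, then $(w-x,n_x)\ge\rho$ and $(w-y,n_y)\ge\rho$, whence $k(x,y)\ge c$. This happens whenever the angle between $y$ and $-x$ is at most $2\eta$, for a small constant $\eta$.

The radial projection of $\partial\Omega$ onto the unit sphere $S$ is bi-Lipschitz. Hence the density of $P_1/|P_1|$ is at least $c$ on the cap of radius $2\eta$ about $-P_0/|P_0|$. By iteration, for some fixed $N$ the density of $P_N/|P_N|$ is at least $c$ on all of $S$. Also, if the angle between $x$ and $x'$ is at most $\eta$, their transition laws have a common part of mass at least $c$.

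While the copies differ, toss a fair coin at each step and move them either independently or by a maximal coupling. They then meet within any $N+1$ steps with conditional probability at least $c$. ∎

Coupling with the stationary chain changes $D_n$ by at most $C/n$ times the meeting time, whose mean is bounded. Since $1/n=o(\alpha_n)$, *we assume from now on that the chain is stationary.*

Let $K$ be the transition operator and $\Pi$ the operator of averaging with respect to $\nu$. By Lemma 1, $K^i-\Pi$ has norm at most $Cq^i$ on $L^\infty(\nu)$. The same holds on $L^1(\nu)$ by symmetry, and hence on $L^2(\nu)$. As $K$ is self-adjoint, its norm on the functions of mean zero in $L^2(\nu)$ is at most $q$.

Let $\theta_1$ be the direction of the first flight and $d\theta$ the uniform distribution on $S$. For fixed $\theta$ the volume element at $x+t\theta$ is $(\theta,n_x)\,\nu_0(dx)\,dt$. Therefore, for Borel $F\ge0$,

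$$(5)\qquad \mathbf E\int_0^{T_1}F(X(t),\theta_1)\,dt=\varkappa\int_\Omega\int_S F(x,\theta)\,d\theta\,dx .$$

Denote by $\ell_E=\ell_E(x,y)$ the length of the part of the chord $xy$ lying in a Borel set $E$. Expectations and $L^2$ norms of functions of a chord refer to the chord $P_0P_1$. From (5) and polar coordinates we get, for $E\subset\overline\Omega$,

$$(6)\qquad \mathbf E\ell_E=\varkappa\mu(E),\qquad \mathbf E\ell_E^2=\frac{2\varkappa}{m\omega_m}\int_E\int_E|x-y|^{1-m}\,dx\,dy .$$

For a bounded symmetric function $Y(x,y)$ put

$$Z(Y)=\sum_{i=1}^n\big(Y(P_{i-1},P_i)-\mathbf EY\big).$$

Then $\varkappa nD_n=\sup_{A\in\mathcal C}|Z(\ell_A)|$.

**Lemma 2.** *For all $t>0$,*

$$(7)\qquad \mathbf P\Big(|Z(Y)|>C\big(\sqrt{nt}\,\|Y\|_2+t\|Y\|_\infty\big)\Big)\le2e^{-t}.$$

*If $n\operatorname{Var}Y\ge\|Y\|_\infty^2$, then*

$$(8)\qquad \mathbf EZ(Y)^+\ge c\,(n\operatorname{Var}Y)^{1/2}.$$

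*Proof.* We use the spectral method (cf. [11]). Centering $Y$ at most doubles $\|Y\|_\infty$, so let $\mathbf EY=0$. Let $K_s$ be the operator with kernel $ke^{sY}$. Then $\mathbf Ee^{sZ(Y)}=(1,K_s^n1)\le\|K_s\|^n$. The kernel is symmetric and non-negative, so $\|K_s\|$ is the supremum of $(\varphi,K_s\varphi)$ over unit vectors $\varphi\in L^2(\nu)$.

Put $W=e^{sY}-1$ and $\beta=\|\varphi-\Pi\varphi\|_2$. If $|s|\,\|Y\|_\infty\le c$, then $\|W\|_\infty\le(1-q)/2$, $|W|\le2|sY|$ and $0\le\mathbf EW\le s^2\|Y\|_2^2$. Hence

$$(\varphi,K_s\varphi)\le1-(1-q)\beta^2+\mathbf EW+2\beta\|W\|_2+\beta^2\|W\|_\infty\le1+Cs^2\|Y\|_2^2 .$$

The exponential Chebyshev inequality gives (7).

Next, let $g(x)=\mathbf E(Y\mid P_0=x)$. By reversibility,

$$\mathbf EZ(Y)^2=n\|Y\|_2^2+2\sum_{j=1}^{n-1}(n-j)(g,K^{j-1}g)\ge n\|Y\|_2^2,$$

because $\sum_j(n-j)\lambda^{j-1}\ge0$ on $[-1,1]$. Under the stated condition, (7) therefore gives $\|Z(Y)\|_4\le C\|Z(Y)\|_2$. By Hölder's inequality, $2\mathbf EZ(Y)^+=\|Z(Y)\|_1\ge c\|Z(Y)\|_2$. ∎

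**3.** We turn to the geometric estimates. A dilation multiplies $D_n$ by a constant, so in Sections 3 and 4 we assume that $\Omega$ lies in the closed unit ball $B$.

For $A\in\mathcal C$ with support function $h_A$, let

$$s_A(x)=\max_{\theta\in S}\big((x,\theta)-h_A(\theta)\big)$$

be the signed distance to its boundary, and let $d_A=s_A^+$ be the distance to $A$. The function $s_A$ is convex, $|\nabla s_A|=1$ almost everywhere, and $A=\{s_A\le0\}$. Moreover, $|s_A-s_{A'}|$ does not exceed the Hausdorff distance $d_H(A,A')$.

**Lemma 3.** *Let $R=\{|s_A|\le\delta\}$. For every ball $B_r$ of radius $r$ and every $t>0$,*

$$(9)\qquad \mu(R\cap B_r)\le C\delta r^{m-1},$$

$$(10)\qquad \mathbf E(\ell_R;\ \ell_R>t)\le C\min(\delta,\delta^2/t).$$

*Proof.* The part of a convex surface lying in $B_r$ has area at most $Cr^{m-1}$. Applied to the level sets of $s_A$, this and the coarea formula give (9). In particular $\mathbf E\ell_R\le C\delta$.

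Along a chord, $s_A$ has at most two intervals of monotonicity. So the points of $R$ at which its derivative exceeds $8\delta/t$ in absolute value occupy a length of at most $t/2$. If $\ell_R>t$, then at least half of $\ell_R$ comes from points of $R$ with $|(\nabla s_A,\theta_1)|\le8\delta/t$. By (5), the mean length of this part is at most $C\delta\cdot\delta/t$. ∎

Denote by $\|\cdot\|_*$ the $L^2$ norm with respect to the area measure on the sphere $2S$.

**Lemma 4.** *If $A,A'\in\mathcal C$, $\rho>0$ and $\|d_A-d_{A'}\|_*\le\rho$, then*

$$\mathbf E\ell_{A\triangle A'}^2\le C\rho^2\log(2+1/\rho).$$

*Proof.* It suffices to treat $E=A\setminus A'$ and $\rho\le1$. Write $d=d_{A'}$ and $w=d_{A'}-d_A$.

Let $x\in E$ and $d(x)=t$. Follow the outer normal ray of $A'$ through $x$ to the point $y\in2S$. Then $d_{A'}(y)=t+|y-x|$ and $d_A(y)\le|y-x|$, so $w(y)\ge t$. Moreover, $x$ is the point of $A'+tB$ nearest to $y$. Projection onto a convex set does not increase distances, so the area of $E\cap\{d=t\}$ is at most that of $2S\cap\{w\ge t\}$. Multiplying by $t$ and integrating, we get

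$$\int_E d(x)\,dx\le\rho^2/2 .$$

Summation over dyadic radii, with (9) and the trivial bound $Cr^m$, gives

$$\int_{E\cap\{d\le t\}}|x-y|^{1-m}\,dy\le Ct\log(8/t),\qquad x\in B,\quad 0<t\le2 .$$

In (6) we may, at the cost of a factor 2, keep only the pairs with $d(y)\le d(x)$. Thus $\mathbf E\ell_E^2\le C\int_Ed\log(8/d)\,dx$. It remains to note that $t\log(8/t)\le(t+\rho^2)\log(8/\rho^2)$ for $0<t\le2$. ∎

Put $\delta_j=4^{-j}$ and $H_j=2^{(m-1)j}$. Bronshtein's theorem [3] states that $\mathcal C$ can be divided into at most $\exp(C\delta^{-(m-1)/2})$ classes of $d_H$-diameter at most $\delta$, for $0<\delta\le1$. We need the following refinement.

**Lemma 5.** *There are maps $A\mapsto A_j$ of $\mathcal C$ into itself, $j\ge0$, the $j$th taking at most $e^{CH_j}$ values, such that for all $A$*

$$d_H(A,A_j)\le\delta_j,\qquad \sum_{j\ge0}\delta_j^{-2}\|d_A-d_{A_j}\|_*^2\le C .$$

*Proof.* Outside $A$ we have $\nabla d_A(x)=(x-\pi x)/|x-\pi x|$, where $\pi$ is the projection onto $A$. This field is Lipschitz near $2S$, uniformly in $A$. So the restrictions of the $d_A$ to $2S$ are bounded in the Sobolev space $W^{2,2}$.

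Write $d_A=\sum_{l\ge0}u_l$ on $2S$, where $u_l$ collects the spherical harmonics with degrees in $[2^l-1,2^{l+1}-1)$. Then $u_l$ lies in a space of dimension at most $CH_l$, and the numbers $b_l=4^l\|u_l\|_*$ satisfy $\sum b_l^2\le C$.

Fix $j$. For $l\le j$ let $b_l'$ be the least multiple of $2^{-j}$ exceeding $b_l$. Replace $u_l$ by a nearest point of a fixed net, of mesh $8^{l-j}4^{-l}b_l'$, in the ball of radius $4^{-l}b_l'$ of its space. Such a net needs at most $(3\cdot8^{j-l})^{CH_l}$ points. Let $v_j$ be the sum of these approximations over $l\le j$. The logarithm of the number of possible $v_j$ is at most

$$C(j+1)^2+C\sum_{l\le j}(j-l+1)H_l\le CH_j .$$

Furthermore,

$$4^j\|d_A-v_j\|_*\le\sum_{l\le j}2^{l-j}(b_l+2^{-j})+\sum_{l>j}4^{j-l}b_l .$$

By Young's inequality, the sum over $j$ of the squares of the right-hand side is at most $C$.

Now classify the sets $A$ by $v_j$ and by their Bronshtein class for $\delta=\delta_j$. In each class choose a representative $A_j$ for which $\|d_{A_j}-v_j\|_*$ is within $8^{-j}$ of its infimum over the class. Then $\|d_A-d_{A_j}\|_*\le2\|d_A-v_j\|_*+8^{-j}$. ∎

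For $j\ge1$ put $\varepsilon_j=\varepsilon_j(A)=\delta_j^{-1}\|d_{A_j}-d_{A_{j-1}}\|_*+2^{-j}$. Lemma 4 with $\rho=\delta_j\varepsilon_j\ge8^{-j}$, together with Lemma 5, gives

$$(11)\qquad \|\ell_{A_j\triangle A_{j-1}}\|_2\le C\sqrt j\,\delta_j\varepsilon_j,\qquad \sum_j\varepsilon_j^2\le C .$$

**4.** We can now prove the upper bounds in Theorem 1. Let $J$ be the largest integer with $H_J\le n$, and put $a_j=\delta_j(n/H_j)^{1/2}$. We take $n$ so large that $J\ge1$ and $a_0\ge2$.

For $A\in\mathcal C$ let $R_j=\{|s_{A_j}|\le2\delta_j\}$ and $\Delta_j=\ell_{R_j}$. Then $A\triangle A_j\subset R_j$. Since $d_H(A_j,A_{j-1})\le5\delta_j$, we also have $R_j\subset R_{j-1}$.

For a given chord let $\tau$ be the first $j<J$ with $\Delta_j>a_j$, and $\tau=J$ if there is none. Chords have length at most 2, so $\tau\ge1$. For $1\le j\le J$ put

$$G_j=(\ell_{A_j}-\ell_{A_{j-1}})\mathbf 1_{\{\tau\ge j\}},\qquad G_j'=\Delta_j\mathbf 1_{\{\tau=j\}} .$$

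Then $\ell_{A_\tau}=\ell_{A_0}+\sum G_j$ and $|\ell_A-\ell_{A_\tau}|\le\sum G_j'$. Consequently

$$(12)\qquad |Z(\ell_A)|\le|Z(\ell_{A_0})|+\sum_{j=1}^J\big(|Z(G_j)|+|Z(G_j')|+2n\mathbf EG_j'\big).$$

Both $|G_j|$ and $G_j'$ are at most $\Delta_{j-1}\mathbf 1_{\{\Delta_{j-1}\le a_{j-1}\}}$, and so at most $\min(a_{j-1},2)$. By (10), $\mathbf EG_j'\le C\delta_j^2/a_j$; for $j=J$ this holds because $\mathbf E\Delta_J\le C\delta_J$ and $a_J\le C\delta_J$. Hence

$$n\mathbf EG_j'\le C\delta_j\sqrt{nH_j},\qquad \|G_j'\|_2^2\le a_{j-1}\mathbf EG_j'\le C\delta_j^2 .$$

Again by (10),

$$\|G_j\|_2^2\le\int_0^{a_{j-1}}\mathbf E(\Delta_{j-1};\ \Delta_{j-1}>t)\,dt\le C\delta_j^2(J-j+1).$$

Combining this with (11), we get

$$\|G_j\|_2\le C\delta_jw_j,\qquad w_j=\min\big(\sqrt{J-j+1},\ \sqrt j\,\varepsilon_j\big).$$

The functions $G_j,G_j'$ are determined by $A_0,\dots,A_j$, so there are at most $e^{C_1H_j}$ of them. Apply (7) to each, with $t+(C_1+1)H_j$ in place of $t$, and note that $H_ja_{j-1}=C\delta_j\sqrt{nH_j}$. Outside an event of probability $Ce^{-t}$, simultaneously for all $A$ and $j$, the $j$th term of the sum in (12) is at most

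$$(13)\qquad C\big(\sqrt{n(H_j+t)}\,\delta_j(1+w_j)+t\big).$$

The term $|Z(\ell_{A_0})|$ obeys the same bound with $j=0$ and $w_0=0$.

Since $\delta_j\sqrt{H_j}=2^{(m-5)j/2}$, it remains to estimate

$$\Sigma=\sum_{j=0}^J2^{(m-5)j/2}(1+w_j).$$

For $m\le4$ we have $\Sigma\le C$, because $w_j\le C\sqrt j$. For $m=5$ the Cauchy–Schwarz inequality and (11) give

$$\Sigma\le J+1+\Big(\sum_{j\le J}j\Big)^{1/2}\Big(\sum_j\varepsilon_j^2\Big)^{1/2}\le CJ .$$

For $m\ge6$ we use $w_j\le\sqrt{J-j+1}$ and obtain $\Sigma\le C2^{(m-5)J/2}\le Cn^{1/2-2/(m-1)}$. In every case $\Sigma\le C\sqrt n\,\alpha_n$. As $\sum\delta_j(1+w_j)\le C$, we arrive at

$$(14)\qquad \mathbf P\Big(D_n>C\big(\alpha_n+\sqrt{t/n}+tn^{-1}\log n\big)\Big)\le Ce^{-t},\qquad t>0 .$$

Integration gives $\mathbf ED_n\le C\alpha_n$. For $m\ge5$, the choice $t=2\log n$ and the Borel–Cantelli lemma give the almost sure upper bound.

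**5.** In this section $m=5$, and we construct a convex set on which the error is of order $n^{-1/2}\log n$. After a dilation and a translation, we may assume that the box $[0,1]^4\times[0,4]$ lies in $\Omega$ at distance at least 1 from $\partial\Omega$. Its points will be written as $(z,h)$.

Fix a smooth function $\varphi$ supported in $(0,1)^4$, with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac14,\frac34]^4$. If $1/r$ is an integer, divide $[0,1]^4$ into cubes $Q=z_Q+[0,r]^4$ and put $\varphi_Q(z)=r^2\varphi((z-z_Q)/r)$.

**Lemma 6.** *There are constants $c_0,r_*>0$ with the following property. Let $n^{-1/20}\le r\le a\le r_*$, and let $f:[0,1]^4\to[0,\frac72]$ be a non-random function with Lipschitz constant at most 3. For $Q$ in a non-random family containing at least half of the cubes of side $r$, put*

$$E_Q=\{(z,h):z\in Q,\ f(z)<h\le f(z)+a\varphi_Q(z)\},\qquad F=\sum_QZ(\ell_{E_Q})^+ .$$

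*Then*

$$\mathbf P\big(F<c_0a\sqrt{n\log(1/r)}\big)\le C\exp(-c_0r^{-4}).$$

*Proof.* Put $\delta=ar^2$ and $L=\log(1/r)$. Then $r^3\le\delta\le r^2$ and $n\ge r^{-20}$.

Above the middle cube $Q'\subset Q$ of side $r/2$, the set $E_Q$ has thickness $\delta$. For small $r_*$, formula (6) gives

$$\mathbf E\ell_{E_Q}^2\ge c\delta^2\int_{Q'}\int_{Q'}\frac{dz\,dz'}{(|z-z'|+\delta)^4}\ge c\delta^2r^4L,\qquad (\mathbf E\ell_{E_Q})^2\le C\delta^2r^8 .$$

Hence $n\operatorname{Var}\ell_{E_Q}\ge cn\delta^2r^4L\ge cr^{-10}$, and (8) applies. Summing over the cubes, we get

$$\mathbf EF\ge2\lambda,\qquad\text{where }\lambda=c_1a\sqrt{nL}.$$

To estimate the deviation from the mean, let $E$ be the union of the disjoint sets $E_Q$, and let $U=\ell_E$. We have $\mu(E)\le\delta$, and $E$ meets a ball of radius $s$ in volume at most $C\min(s^5,\delta s^4)$. So (6) gives $\mathbf EU^2\le C\delta^2L$. Also, for every regular $x$,

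$$(15)\qquad \mathbf E(U\mid P_0=x)\le C\int_E|y-x|^{-4}dy\le C\delta .$$

Write $F-\mathbf EF=\zeta_0+\dots+\zeta_n$, where the $\zeta_i$ are the martingale differences obtained by revealing $P_0,P_1,\dots$ in turn. Replacing one chord by another changes $F$ by at most the sum of the values of $U$ on the two chords.

Fix $P_0,\dots,P_{i-1}$ and two values $y,y'$ of $P_i$, and continue the two paths by the coupling of Lemma 1. The chords issuing at step $i+l$ differ only if $P_{i+l}\ne P'_{i+l}$, which has probability at most $Cq^l$. By (15), the two conditional means of $F$ therefore differ by at most

$$U(P_{i-1},y)+U(P_{i-1},y')+C\delta .$$

Averaging over $y'$, we get $|\zeta_i|\le U(P_{i-1},P_i)+C\delta\le C$. In the same way $|\zeta_0|\le C\delta$.

The sum $V$ of the conditional variances of the $\zeta_i$ thus satisfies

$$V\le2\sum_{i<n}v(P_i)+Cn\delta^2,\qquad v(x)=\mathbf E(U^2\mid P_0=x)\le C .$$

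Apply (7) to $Y(x,y)=v(x)+v(y)$ with $t=r^{-4}$. Since $r^{-4}\le\sqrt n\,r^{-2}\le n\delta^2$, we find that $V\le b=C_2n\delta^2L$ outside an event of probability $2\exp(-r^{-4})$.

Freedman's inequality [7] for martingale differences bounded by $C$ states that

$$\mathbf P\Big(\sum\zeta_i\le-\lambda,\ V\le b\Big)\le\exp\Big(-\frac{\lambda^2}{2(b+C\lambda)}\Big).$$

Here $\lambda\le Cb$, because $\sqrt n\,ar^4\ge1$, and $\lambda^2/b=cr^{-4}$. The lemma follows. ∎

Let $M\ge2$ be a large integer and $\gamma>0$ a small number, both to be fixed below. Put

$$J=\Big\lfloor\frac{\log n}{40\log M}\Big\rfloor,\qquad a=\gamma J^{-1/2},\qquad r_j=M^{-J-j}\quad(1\le j\le J).$$

For large $n$ we have $n^{-1/20}\le r_j\le a\le r_*$. We consider functions of the form

$$f_j(z)=3-\tfrac12|z|^2+g_j(z),\qquad g_j=a(\psi_1+\dots+\psi_j),\qquad g_0=0,$$

where $\psi_i$ is the sum of the $\varphi_Q$ over some set of cubes of side $r_i$. The derivatives of $\psi_i$ of order $l\le3$ are at most $Cr_i^{2-l}$. So for large $n$ every such $f_j$ meets the conditions of Lemma 6.

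Let $|\nabla^2g|$ be the Euclidean norm of the Hessian. For $i\le l$, integration by parts gives

$$\Big|\int(\nabla^2\psi_i,\nabla^2\psi_l)\,dz\Big|=\Big|\int(\nabla\Delta\psi_i,\nabla\psi_l)\,dz\Big|\le CM^{i-l}.$$

Hence, however the cubes are selected,

$$(16)\qquad \int|\nabla^2g_j|^2dz\le Ca^2J=C\gamma^2,$$

with $C$ independent of $M$ and $\gamma$.

Call a cube of side $r_j$ admissible if $|\nabla^2g_{j-1}|\le\frac12$ on it. The Hessian of $g_{j-1}$ oscillates by at most $Ca$ on a cube of side $r_j$. So for large $n$ we have $|\nabla^2g_{j-1}|\ge\frac14$ throughout every inadmissible cube. By (16) we can fix $\gamma$ so that at least half of the cubes are always admissible.

Now choose the $\psi_j$ successively. Given $f_{j-1}$, form the sets $E_Q$ of Lemma 6 for $f=f_{j-1}$ and the admissible cubes of side $r_j$. Include $\varphi_Q$ in $\psi_j$ exactly when $Z(\ell_{E_Q})>0$. Only admissible cubes are altered, so by induction $|\nabla^2g_j|\le\frac12+Ca\le1$. Thus $f_j$ is concave, and

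$$A^{(j)}=\{(z,h):z\in[0,1]^4,\ 0\le h\le f_j(z)\}$$

belongs to $\mathcal C$. The increment $Z(\ell_{A^{(j)}})-Z(\ell_{A^{(j-1)}})$ is precisely the sum $F$ of Lemma 6.

The function $f_{j-1}$ is random, but it determines the admissible cubes and has at most $\exp(2M^{-4}r_j^{-4})$ possible values. Fix $M$ so that $2M^{-4}\le c_0/2$, and apply Lemma 6 to all these values. Since $r_j^{-4}\ge n^{1/10}$, outside an event of probability at most $CJ\exp(-c_0n^{1/10}/2)$ we have

$$Z(\ell_{A^{(J)}})-Z(\ell_{A^{(0)}})\ge Jc_0a\sqrt{nJ\log M}\ge c\sqrt n\log n .$$

The left-hand side is at most $2\varkappa nD_n$, and the exceptional probabilities are summable. This proves both lower bounds of Theorem 1 for $m=5$.

**6.** For $m\le4$ the lower bound in Theorem 1 follows from (8) with $Y=\ell_A$, where $A$ is a fixed small ball in $\Omega$; here $\operatorname{Var}\ell_A>0$ by (6). For $m\ge6$ it is contained in Theorem 2(a). It remains to prove Theorem 2, and we may assume that $4B\subset\Omega$.

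A cap of size $r$ is a set $\{x\in B:(x,\theta)>1-r^2\}$ with $\theta\in S$. For small $r$ its volume is of order $r^{m+1}$, and $B$ contains a number of order $r^{1-m}$ of disjoint caps. Removing any of them leaves a convex set.

To prove (a), take $4n$ disjoint caps of size $r=cn^{-1/(m-1)}$. A chord of $B$ that meets a cap has an endpoint in it, so at least $2n$ caps miss all the lines. Removing these does not change $\sigma(B)$, but reduces the volume by at least $cnr^{m+1}$. Hence $2D(\sigma)\ge cn^{-2/(m-1)}$.

To prove (b), we may assume that $\sigma(B)\ge\mu(B)/2$, since otherwise $D(\sigma)\ge c$. Then the lines of one direction, which we call vertical, carry a mass of at least $c/p$ in $B$. In the horizontal unit ball $B'\subset R^{m-1}$ choose disjoint caps $\Gamma_l$, each of volume of order $r^m$, with total volume of order $r^2$.

For $z\in2B'$ let $E_z$ be the union of those prisms $(\Gamma_l+z)\times[-1,1]$ that meet a vertical line of the family. It is the difference of two nested sets in $\mathcal C$, so

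$$\sigma(E_z)-\mu(E_z)\le2D(\sigma).$$

Let $z$ be uniformly distributed in $2B'$. A given point of $R^{m-1}$ is covered by the shifted caps with probability at most $Cr^2$, and a point of $B'$ with probability at least $cr^2$. Since $\sigma\ge0$, averaging over $z$ gives

$$2D(\sigma)\ge cr^2/p-Cnr^{m+2}.$$

Taking $r^m$ to be a small multiple of $1/(pn)$ proves (b). The same argument, with caps of $B$ in place of the prisms, gives (3) for arbitrary non-negative weights. Both theorems are proved.

**7.** We close with three consequences for computation.

First, the bounds are not confined to indicators. A convex Borel set lies between its interior and its closure, which have the same volume, so its error is also at most $D_n$. Let $f:\Omega\to[0,1]$ be a Borel function whose level sets $\{f>t\}$ are convex, for example a log-concave function. Integration over $t$ gives

$$\Big|\int f\,d\sigma_n-\int_\Omega f\,d\mu\Big|\le D_n .$$

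This holds for all such $f$ at once, so $f$ may be chosen after the trajectory has been simulated.

Second, the estimators of [2] require the volume or the area of $\Omega$ to be known. This can be avoided with no loss in the order of the error. The trajectory up to time $T_n$ lies in the convex hull $\Omega_n$ of $P_0,\dots,P_n$, so $|\mu(\Omega_n)-T_n/(\varkappa n)|\le D_n$. Therefore the statistic

$$\frac{\mu(\Omega_n)}{T_n}\int_0^{T_n}f(X(t))\,dt$$

has error at most $2D_n$ on the same class of functions. It is determined by the trajectory alone, although $\mu(\Omega_n)$ may be costly to compute.

Finally, the experiments in [2] use the trapezoidal rule with 40 steps on each chord. A convex set meets a chord in an interval, so the rule with $N$ steps increases the discrepancy by at most $C/N$. Thus $N=\lceil1/\alpha_n\rceil$ steps preserve the upper bounds of Theorem 1. For $m\ge6$ the total number of nodes is then of order $n^{(m+1)/(m-1)}$. By (3), no rule with non-negative weights reaches the same accuracy with a smaller order of nodes.

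All these statements concern a fixed domain and $n\to\infty$. We have not studied how the constants grow with $m$, and for $m\le5$ we do not claim that the billiard is optimal among all systems of $n$ lines.

#### References

[1] AJTAI, M., J. KOMLÓS, and G. TUSNÁDY: On optimal matchings. - Combinatorica 4, 1984, 259–264.

[2] BOROVKOV, K.A.: A stochastic search algorithm with an application to multidimensional integration.

[3] BRONSHTEIN, E.M.: ε-entropy of convex sets and functions. - Siberian Math. J. 17, 1976, 393–398.

[4] COMETS, F., S. POPOV, G.M. SCHÜTZ, and M. VACHKOVSKAIA: Billiards in a general domain with random reflections. - Arch. Ration. Mech. Anal. 191, 2009, 497–537.

[5] DUDLEY, R.M.: Metric entropy of some classes of sets with differentiable boundaries. - J. Approx. Theory 10, 1974, 227–236.

[6] DUDLEY, R.M.: Uniform central limit theorems. - Cambridge University Press, Cambridge, 1999.

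[7] FREEDMAN, D.A.: On tail probabilities for martingales. - Ann. Probab. 3, 1975, 100–118.

[8] GRUPEL, U.: Sampling by intersections with random geodesics. - arXiv:1809.08961.

[9] KUR, G., Y. DAGAN, and A. RAKHLIN: Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. - arXiv:1903.05315.

[10] LALLEY, S., and H. ROBBINS: Stochastic search in a convex region. - Probab. Theory Related Fields 77, 1988, 99–116.

[11] LEZAUD, P.: Chernoff-type bound for finite Markov chains. - Ann. Appl. Probab. 8, 1998, 849–867.

[12] OSSIANDER, M.: A central limit theorem under metric entropy with $L_2$ bracketing. - Ann. Probab. 15, 1987, 897–919.

[13] SCHMIDT, W.M.: Irregularities of distribution IX. - Acta Arith. 27, 1975, 385–396.

[14] STEINERBERGER, S.: Buffon discrepancy and the Steinhaus longimeter. - arXiv:2603.27807.

[15] STUTE, W.: Convergence rates for the isotrope discrepancy. - Ann. Probab. 5, 1977, 707–723.

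[16] TALAGRAND, M.: Matching theorems and empirical discrepancy computations using majorizing measures. - J. Amer. Math. Soc. 7, 1994, 455–537.

[17] TURCHIN, V.F.: On the computation of multidimensional integrals by the Monte-Carlo method. - Theory Probab. Appl. 16, 1971, 720–724.
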